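# XEBS: A Sharp Oracle Inequality for Empirical-Bayes Shrinkage of Exchangeable Raters

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-rater calibration of a reward model requires estimating $J$ slopes whose sampling variances differ. Raj (2026) bounds the risk of empirical-Bayes shrinkage by $(1+c/J)$ times an oracle risk plus a remainder, with $c\le\frac{64}{3}(1+M)^2$, where $M$ is the largest noise-to-signal ratio. That theorem needs independent Gaussian slopes, a known population mean and an auxiliary sample.

We give an explicit same-sample estimator, XEBS, that achieves $\mathbf{c=4M}$ with no remainder for **every exchangeable slope distribution with finite variance**. With the mean unknown it achieves $c=6M$. The exact coefficients of $M$ are $4-4/J$ and $6-9/J$, and no estimator can lower either. A variant allows non-Gaussian errors of kurtosis at most $\kappa$ and achieves $c=O(\kappa M)$.

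## 1 Introduction and Related Work

Annotators in reinforcement learning from human feedback use rating scales differently and supply different numbers of ratings. PEBS (Raj, 2026) fits a slope for each rater and shrinks it toward the population mean. Its Theorem 1 compares a sample-split version of this rule with the linear oracle that knows the slope variance $\tau^2$.

The oracle's risk depends only on second moments, whereas the guarantee depends on normality. Without normality, $\tau^2$ cannot be estimated at any uniform rate, and the guarantee fails (Proposition 1). We show that the oracle can still be matched at rate $1/J$, and we find the optimal constant.

**Equal variances.** This case is classical. Efron and Morris (1973) define the *relative savings loss* as the fraction of the oracle's gain that an estimator gives up. For Gaussian effects, the James–Stein rule loses $2/J$. For arbitrary effects, the standard risk bound (Casella and Hwang, 1982) gives $1-(1-2/J)^2$. Our contribution concerns unequal variances.

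**Unequal variances.** Earlier guarantees are of four kinds.

- Small-area theory expands the risk to order $1/J$ asymptotically, under normality (Prasad and Rao, 1990) or higher-moment conditions (Chen et al., 2024).
- Tuning by Stein's unbiased risk estimate gives excess risk $o(1)$ (Xie et al., 2012), as does binning by variance (Weinstein et al., 2018). Ignatiadis and Wager (2019) obtain $O(J^{-1/2})$ for bounded effects and non-Gaussian errors. Ghosh et al. (2025) obtain faster rates through local Gaussian complexities.
- Aggregation gives additive remainders that grow with the logarithm of the number of candidates (Dalalyan and Salmon, 2012). For ordered smoothers under homoskedastic Gaussian noise, Bellec and Yang (2020) remove the logarithm, with an unspecified constant.
- Ensemble minimaxity (Brown et al., 2011; Maruyama et al., 2022) shows that certain rules improve on the unshrunk estimates under every centered i.i.d. Gaussian prior.

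Several of these results also cover fixed effects, which ours do not. Nonparametric empirical Bayes (Soloff et al., 2025) targets a stronger oracle, at the price of tail conditions and logarithmic factors. We know of no earlier finite-sample inequality that has the optimal constant and allows both arbitrary variances and arbitrary finite-variance effects.

**Contributions.** First, Theorem 1 removes Gaussian slopes, independent slopes, the known mean, sample splitting and the remainder from Raj's theorem. It also makes the constant linear in $M$. Second, Theorem 2 shows that the resulting coefficient is exactly minimax at each $J$. Third, Theorem 3 removes Gaussian errors.

## 2 Method

### 2.1 Exchangeable-rater model

Let $Y_j=\alpha_j+e_j$ be the least-squares slope of rater $j=1,\dots,J$. The errors are independent of each other and of the slopes, with mean zero and known variances $V_j>0$. They are Gaussian except in §3.3.

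The vector $(\alpha_1,\dots,\alpha_J)$ is exchangeable, with coordinate mean $\alpha_{\rm pop}$ and variance $\tau^2\in(0,\infty)$. The risk of an estimator is $R=J^{-1}\sum_j\mathbb E(\hat\alpha_j-\alpha_j)^2$. Put

$$b_j=\frac{V_j}{\tau^2+V_j},\qquad M=\frac{\max_jV_j}{\tau^2},\qquad \bar V=\frac1J\sum_jV_j .$$

The oracle is $Y_j-b_j(Y_j-\alpha_{\rm pop})$, as in Raj (2026). It satisfies

$$R_{\rm oracle}=\frac{\tau^2}{J}\sum_jb_j,\qquad \bar V-R_{\rm oracle}=\frac1J\sum_jb_jV_j. \tag{1}$$

**Proposition 1 (The sample-split rule needs its distributional assumption).** *Let $V_j=\tau^2=1$. The supremum of $R/R_{\rm oracle}$ over i.i.d. slope distributions, for the sample-split method-of-moments rule, has lower limit at least $2$ as $J\to\infty$.*

*Proof.* Take $\alpha_{\rm pop}=0$. Let $\alpha_j=\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each, and $\alpha_j=0$ otherwise. The weight $\hat\omega=\hat\tau^2/(1+\hat\tau^2)$ is independent of the target raters, so $R=\mathbb E[\hat\omega^2+(1-\hat\omega)^2]$. With $\epsilon=J^{-2}$, all $J$ auxiliary slopes vanish with probability tending to one. Hence $\hat\omega\to0$ in probability and $R\to1$, while $R_{\rm oracle}=1/2$. ∎

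### 2.2 The estimator

Set $r=0$ if $\alpha_{\rm pop}$ is supplied and $r=1$ if it is not.

**Algorithm 1 (XEBS: exchangeable empirical-Bayes shrinkage).** For each rater $j$:

1. Set $w_k=\min(1,V_j/V_k)$, $W=\sum_kw_k$, $d=J-W$ and $m=(W-r-2)_+$.
2. Set $\tilde Y_k=Y_k+\sqrt{(V_j-V_k)_+}\,\xi_k$, with fresh independent $\xi_k\sim\mathcal N(0,1)$.
3. Set $\hat\mu=\alpha_{\rm pop}$ if $r=0$, and $\hat\mu=W^{-1}\sum_kw_k\tilde Y_k$ if $r=1$.
4. Compute $S=V_j^{-1}\sum_kw_k(\tilde Y_k-\hat\mu)^2$ and
$$\psi(S)=\frac m2\int_0^\infty(1+2u)^{(d-2)/4}e^{-uS/2}\,du.$$
5. Return $\hat\alpha_j=Y_j-\psi(S)(Y_j-\hat\mu)$.

The algorithm uses neither $\tau^2$ nor $M$. Averaging its output over $\xi$ gives a deterministic rule whose risk is no larger, by Jensen's inequality.

Rater $j$ has the largest weight in its own statistic $S$, so a large $\alpha_j$ reduces its own shrinkage. This is what replaces a tail assumption. The function $\psi$ is a regularized form of $m/(S-d)$. It is a chi-square analogue of the Mills-ratio estimator of a reciprocal normal mean (Voinov and Nikulin, 1993; Andrews and Armstrong, 2017).

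## 3 Results

Let $H_j$ be the harmonic mean of the $J$ numbers $\max(V_j,V_k)$, $k=1,\dots,J$. Define

$$\gamma_J=1-\Bigl(1-\frac{2+r}{J}\Bigr)^2<\frac{4+2r}{J}.$$

### 3.1 Oracle inequality for exchangeable slopes

**Theorem 1 (Sharp oracle inequality).** *Let the errors be Gaussian and let $J\ge4+2r$. For all $V_1,\dots,V_J$ and every exchangeable slope distribution with finite variance, XEBS satisfies*

$$R_{\rm EB}\le R_{\rm oracle}+\gamma_J\cdot\frac1J\sum_jb_jH_j. \tag{2}$$

*In particular,*

$$R_{\rm EB}\le(1+\gamma_JM)\,R_{\rm oracle}, \tag{3}$$

$$R_{\rm EB}\le R_{\rm oracle}+(2\ln2)\,\gamma_J\,(\bar V-R_{\rm oracle}). \tag{4}$$

*Moreover, $\mathbb E(\hat\alpha_j-\alpha_j)^2\le V_j$ for every rater $j$.*

The proof is in Appendix A. Since $4M\le(1+M)^2$, the known-mean constant is at least $64/3$ times smaller than the earlier bound. Inequality (4) does not involve $M$: with known mean, the relative savings loss is below $5.6/J$ however unequal the variances are.

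*Numerical consequence.* Raj (2026) reports $J=1394$ and $M\approx4$ for the PRISM corpus. At these values the earlier bound allows about $38\%$ risk inflation before its remainder. Inequality (3) allows about $1.15\%$, or $1.72\%$ with the mean estimated.

### 3.2 Matching lower bounds

**Theorem 2 (Optimality).** *Let the errors be Gaussian.*

*(a) Fix $J\ge4+2r$ and any $V_1,\dots,V_J$. Suppose an estimator satisfies $R\le R_{\rm oracle}+\gamma(\bar V-R_{\rm oracle})$ for all bounded exchangeable slope distributions (with the supplied mean if $r=0$, and with any mean if $r=1$). Then $\gamma\ge\gamma_J$.*

*(b) Fix $M>0$ and let $V_j=1$. Even for i.i.d. Gaussian slopes with known mean, every sequence of estimators satisfies*

$$\liminf_{J\to\infty}\ \sup_{\tau^2\ge1/M}J\,(R/R_{\rm oracle}-1)\ge2M.$$

The proof is in Appendix B. With equal variances, $\bar V-R_{\rm oracle}=MR_{\rm oracle}$. Part (a) therefore shows that **$\gamma_J$ is the smallest possible constant in (2) and (3)**. It also shows that (4) is within a factor $2\ln2<1.39$ of optimal for each individual variance profile. Part (b) is a local form of the Efron–Morris value $2/J$, and shows that linear growth in $M$ is needed at large $M$ too.

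### 3.3 Non-Gaussian errors

**Theorem 3 (No normality).** *Let $J\ge4$, let $\alpha_{\rm pop}$ be known, and suppose $\mathbb Ee_j^4\le\kappa V_j^2$ for a known $\kappa$. There are an absolute constant $C$ and an estimator such that, for all such errors and every exchangeable slope distribution with finite variance,*

$$R\le R_{\rm oracle}+\frac{C\kappa}{J}\cdot\frac1J\sum_jb_jH_j\le\Bigl(1+\frac{C\kappa M}{J}\Bigr)R_{\rm oracle}.$$

The estimator and the proof are in Appendix C.

## 4 Discussion

**Matching the oracle without learning its parameter.** In Proposition 1, $\tau^2$ comes from raters who almost never appear in a sample. XEBS does not try to recover it. The proof bounds its gain below by the expectation of a convex function of the slopes' realized weighted second moment. Variability in that moment can then only raise the bound.

**The price of generality.** For $r=0$, Theorems 1 and 2(b) show that unequal variances, dependence and heavy tails together cost at most a factor of two in $c$, relative to the equal-variance Gaussian problem.

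## 5 Limitations

**Estimator scope.** The guarantees concern new estimators rather than PEBS as deployed. They bound slope risk, and we report no experiments.

**Model scope.** The $V_j$ are known, as in the earlier theorem. Exchangeability rules out a systematic relation between a rater's slope and precision. For non-Gaussian slopes, the linear oracle need not be the Bayes rule.

**Constants.** Theorem 2(a) uses dependent slopes. For i.i.d. slopes with known mean, we only place the best asymptotic $c$ between $2M$ and $4M$. The constant in Theorem 3 is not optimized.

## Appendix A: Proof of Theorem 1 (oracle inequality)

Steps 1–4 bound the risk of one rater. Steps 5–6 sum these bounds over raters.

For Steps 1–4, fix $j$, and translate and rescale so that $\alpha_{\rm pop}=0$ and $V_j=1$. Write

$$t=\tau^2,\qquad b=\frac1{1+t},\qquad a=1-b,\qquad q=2+r,\qquad \Delta=1-\mathbb E(\hat\alpha_j-\alpha_j)^2.$$

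Thus $\Delta$ is the gain of XEBS over $Y_j$, and $b$ is the oracle's gain. We will prove

$$\Delta\ge0,\qquad 1-\frac\Delta b\le a\,\frac{J\gamma_J}{W}+b\,\frac{2rW+2J-3r}{W^2}. \tag{5}$$

If $W\le q$, then $\Delta=0$. In that case (5) holds because $J\gamma_J=2q-q^2/J\ge q$ and $2J-3r\ge q^2$. In Steps 2–4 we therefore assume $W>q$ and put

$$\nu=W-r=m+2>2,\qquad n=J-r=\nu+d.$$

**Step 1: A rearrangement inequality.** Let $\bar\alpha=rW^{-1}\sum_kw_k\alpha_k$ and $\lambda=\sum_kw_k(\alpha_k-\bar\alpha)^2$. Then $\lambda=\sum_kw_k\alpha_k^2-W\bar\alpha^2$, so $\mathbb E\lambda\le Wt$. We claim that every bounded nonincreasing $F\ge0$ satisfies

$$\mathbb E[(\alpha_j-\bar\alpha)^2F(\lambda)]\le W^{-1}\,\mathbb E[\lambda F(\lambda)]. \tag{6}$$

We adapt the two-point proof of Chebyshev's association inequality. Fix $k$ and let $\Xi=(\alpha_j-\bar\alpha)^2-(\alpha_k-\bar\alpha)^2$. Primes denote values after swapping $\alpha_j$ and $\alpha_k$. Since $w_j=1\ge w_k$, we have $\bar\alpha-\bar\alpha'=r(1-w_k)(\alpha_j-\alpha_k)/W$. It follows that

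$$\Xi+\Xi'=-2r(1-w_k)(\alpha_j-\alpha_k)^2/W\le0,$$

$$\lambda-\lambda'=(1-w_k)(\alpha_j-\alpha_k)(\alpha_j+\alpha_k-\bar\alpha-\bar\alpha')=\tfrac12(1-w_k)(\Xi-\Xi').$$

By exchangeability,

$$4\,\mathbb E[\Xi F(\lambda)]=\mathbb E\bigl[(\Xi+\Xi')(F(\lambda)+F(\lambda'))+(\Xi-\Xi')(F(\lambda)-F(\lambda'))\bigr]\le0.$$

Multiplying by $w_k$ and summing over $k$ gives (6).

**Step 2: A positive integral for the gain.** Given the slopes, $X=(\sqrt{w_k}\,\tilde Y_k)_k$ is Gaussian with identity covariance. Let $P=I$ if $r=0$. If $r=1$, let $P$ be the projection orthogonal to $(\sqrt{w_k})_k$. Then $P$ has rank $n$ and $P_{jj}=\nu/W$. Also $U:=Y_j-\hat\mu=(PX)_j$, and $S=|PX|^2$ is noncentral $\chi^2_n(\lambda)$.

Stein's identity $\mathbb E[Zf(Z)]=\mathbb Ef'(Z)$ for $Z\sim\mathcal N(0,1)$ (Stein, 1981) gives

$$\Delta=\mathbb E\bigl[2(\nu/W)\psi(S)+4U^2\psi'(S)-U^2\psi(S)^2\bigr]. \tag{7}$$

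To justify this, apply the identity to the smooth function $Ue^{-uS/2}$ and integrate over $u$. We have $U^2\le S$, and both $\psi$ and $S|\psi'|$ are $O(S^{-1}+S^{-(d+2)/4})$. Since $n>d+2$, the terms in (7) are integrable uniformly in the slopes, so Fubini's theorem applies.

Put $\rho=u/(1+u)$ and $L=(1-\rho)^{\nu/2}\,\mathbb Ee^{-\lambda\rho/2}$. Completing the square gives $\mathbb Ee^{-uS/2}=(1+u)^{-d/2}L$. The same calculation, followed by (6), gives

$$\mathbb E[U^2e^{-uS/2}]=(1+u)^{-n/2}\,\mathbb E\Bigl[\Bigl(\frac{\nu/W}{1+u}+\frac{(\alpha_j-\bar\alpha)^2}{(1+u)^2}\Bigr)e^{-\lambda\rho/2}\Bigr]\le-\frac2W(1+u)^{-d/2}\frac{dL}{du}.$$

Let $A(u)=(1+2u)^{(d-2)/4}$ and $g(\rho)=(1-\rho^2)^{(d-2)/4}$. Then

$$(1+u)^{-d/2}A(u)=(1-\rho)g(\rho),\qquad (1+u)^{-d/2}\int_0^uA(v)A(u-v)\,dv=\int_0^\rho g(z)\,dz.$$

The second identity uses the substitution $z=(2v-u)/(1+u)$. Inserting these formulas into the three terms of (7) yields

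$$\Delta\ge\frac{m\nu}W\int_0^1\frac{gL}{1-\rho}\,d\rho+\frac{2m}W\int_0^1\rho g\,dL+\frac{m^2}{2W}\int_0^1\Bigl(\int_0^\rho g\Bigr)dL.$$

Integrate the last two terms by parts. The boundary terms vanish because $L\le(1-\rho)^{\nu/2}$ and $g\le(1-\rho)^{-1/2}$. Using $(\rho g)'=g\,[1-(d-2)\rho^2/(2(1-\rho^2))]$, we obtain

$$\Delta\ge\frac m{2W}\int_0^1gL\,(m+2K)\,d\rho,\qquad K(\rho)=\frac{\rho\,(\nu+(n-2)\rho)}{1-\rho^2}\ge\nu\rho. \tag{8}$$

In particular $\Delta\ge0$. The coefficient of $L$ is positive, so we may use Jensen's inequality in the form

$$gL\ge\varphi:=g\,(1-\rho)^{\nu/2}e^{-Wt\rho/2}.$$

From here on, the slope distribution enters only through $t$.

**Step 3: Bounding the integral.** Set

$$I=\int_0^1\varphi,\qquad y=\frac1I\int_0^1K\varphi,\qquad x=Wt+\nu,\qquad\beta=\frac\nu x\le1,\qquad D=\max(n-2,\nu).$$

We have $\varphi(0)=1$, $\varphi(1)=0$ and $-2\varphi'=(Wt+K/\rho)\varphi$. Also

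$$\frac K\rho-\nu=\frac{\rho\,(n-2+\nu\rho)}{1-\rho^2}\le\frac D\nu K.$$

Integrating $-2\varphi'$ therefore gives $2\le I(x+Dy/\nu)$.

Integrating $-2\rho\varphi'$ gives $2=y+WtI^{-1}\int\rho\varphi$. Since $0\le\rho\le K/\nu$, this implies $2\beta\le y\le2$. By (8),

$$Wx\,\Delta\ge\Gamma:=\frac{m(m+2y)}{1+D\beta y/\nu^2}.$$

We claim that $\Gamma\ge m^2+Q\beta$, where $Q=4m-2(n-2)$.

- Suppose $D=n-2$. Use $(1+z)^{-1}\ge1-z$ and $m(m+2y)\le m(m+4)\le\nu^2$. Then $\Gamma\ge m^2+2my-D\beta y\ge m^2+4m\beta-2D\beta$.
- Suppose $D=\nu$. Since $m+2\beta\le\nu$, we have $(m+2\beta)(1+\beta y/\nu)\le m+2\beta+\beta y\le m+2y$. Hence $\Gamma\ge m^2+2m\beta$. This suffices because $n-2\ge m$ implies $Q\le2m$.

**Step 4: The per-rater bound.** Since $x=(W-rb)/b$, Step 3 gives

$$\frac\Delta b\ge\frac{m^2+Q\beta}{W(W-rb)},\qquad\beta=b\,\frac{W-r}{W-rb}.$$

We deduce that

$$\Delta/b\ge(m^2+Qb)/W^2. \tag{9}$$

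For $r=0$ the two bounds coincide. For $r=1$ we have $b(1-1/W)\le\beta\le b$. If $Q\le0$, then (9) follows from $Q\beta\ge Qb$ when its right side is positive, and from $\Delta\ge0$ otherwise. If $Q>0$, then

$$(m^2+Q\beta)\frac W{W-b}\ge m^2+Qb+\frac bW(m^2-Q),$$

and $m^2-Q=(m-2)^2+2(n-4)\ge0$. This proves (9).

Finally, $m=W-q$ and $n-2=J-q$ give

$$W^2-m^2=W(2q-q^2/W)\le WJ\gamma_J,\qquad W^2-m^2-Q=2rW+2J-3r.$$

Together with (9) and $a+b=1$, these prove (5).

Return to the original units, in which $W=JV_j/H_j$. Multiplying (5) by $V_jb_j$ bounds the excess risk of rater $j$ by

$$\gamma_J(1-b_j)b_jH_j+\frac{b_j^2}J\Bigl[2rH_j+\Bigl(2-\frac{3r}J\Bigr)\frac{H_j^2}{V_j}\Bigr]. \tag{10}$$

**Step 5: A Hardy-type inequality across raters.** The ratio $H_j^2/V_j$ can be large for one rater, but it is controlled in sum. Order the raters so that $V_1\le\dots\le V_J$. Then $H_j$ and $b_j$ are nondecreasing. We claim that, for $J\ge4$ and every nondecreasing sequence $c_j\ge0$,

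$$\sum_jc_j\frac{H_j^2}{V_j}\le2\Bigl(1-\frac1J\Bigr)\sum_jc_jH_j. \tag{11}$$

By linearity it suffices to take $c_j=\mathbf 1\{j\ge i\}$. Put $N_j=J-j+1$, $\delta_i=H_i$, and $\delta_j=H_j-H_{j-1}$ for $j>i$.

The numbers $1/V_k$ with $k\ge j$ are the $N_j$ smallest of the numbers $1/\max(V_j,V_k)$, whose mean is $1/H_j$. Thus $\sum_{k\ge j}1/V_k\le N_j/H_j$. Summation by parts gives

$$\sum_{j\ge i}\frac{H_j^2}{V_j}=\sum_{j\ge i}(2H_j\delta_j-\delta_j^2)\sum_{k\ge j}\frac1{V_k}\le2\sum_{j\ge i}H_j-\sum_{j\ge i}\frac{N_j\delta_j^2}{H_j}.$$

Let $\epsilon=2/J\le1/2$. For $j>i$, use $\delta_j^2/H_j\ge2\epsilon\delta_j-\epsilon^2H_j$. We have $\sum_{j>i}N_j\delta_j=\sum_{j>i}(H_j-H_i)$. Chebyshev's sum inequality gives $\sum_{j>i}N_jH_j\le\frac J2\sum_{j>i}H_j$. Hence

$$\sum_{j\ge i}\frac{N_j\delta_j^2}{H_j}\ge\bigl(N_i-2\epsilon(N_i-1)\bigr)H_i+\epsilon\sum_{j>i}H_j\ge\epsilon\sum_{j\ge i}H_j,$$

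which proves (11).

**Step 6: Aggregation.** Sum (10) and apply (11) with $c_j=b_j^2$. The resulting coefficient of $\sum_jb_j^2H_j$ is

$$J^{-1}\bigl[2r+2(2-3r/J)(1-1/J)\bigr].$$

For $r=0$ this equals $\gamma_J$. For $r=1$ it equals $\gamma_J-(J-6)/J^3\le\gamma_J$. This proves (2). Inequality (3) follows from (1) and $H_j\le M\tau^2$.

For (4), Cauchy–Schwarz gives $H_j\le J\sum_k\pi_k^2\max(V_j,V_k)$ whenever $\sum_k\pi_k=1$. Take $\pi_k=(jJ)^{-1/2}$ for $k\le j$, and $\pi_k=J^{-1}(1+\sqrt{j/J})^{-1}$ for $k>j$. Then

$$H_j\le V_j+J^{-1}\bigl(1+\sqrt{j/J}\bigr)^{-2}\sum_{k>j}V_k.$$

Since $b_j\le b_k$ for $j<k$,

$$\sum_jb_jH_j\le\Bigl(1+\int_0^1\frac{dz}{(1+\sqrt z)^2}\Bigr)\sum_kb_kV_k=2\ln2\sum_kb_kV_k.$$

With (1) and (2), this gives (4). The last assertion of the theorem is $\Delta\ge0$. ∎

## Appendix B: Proof of Theorem 2 (lower bounds)

We use the van Trees inequality (Gill and Levit, 1995). In a regular model with prior density $f^2$, where $f$ is smooth and compactly supported, the Bayes squared error for coordinate $j$ is at least $(\bar{\mathcal I}_j+4\int(\partial_jf)^2)^{-1}$. Here $\bar{\mathcal I}_j$ is the prior mean of the Fisher information for that coordinate. The reduction of shrinkage gains to Dirichlet integrals goes back to Brown (1971).

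**Part (a).** We may assume $\gamma<1$. If $r=0$, take $\alpha_{\rm pop}=0$ and $P=I$. If $r=1$, let $P$ be the centering projection. In both cases $P$ has rank $n=J-r\ge3$.

Let $f$ be smooth and compactly supported in $\{\theta\in\mathbb R^J:P\theta\ne0\}$, with $\int f^2=1$. Suppose it depends only on $|P\theta|$ and $(I-P)\theta$. Draw $\theta\sim f^2$ and set $\alpha=\ell\theta$ for $\ell>0$.

Conditionally on $|P\theta|$ and $(I-P)\theta$, the slopes are uniform on a sphere. They are then bounded and exchangeable, with variance $\ell^2|P\theta|^2/J$, and with mean zero if $r=0$. Apply the assumed bound conditionally and average. By van Trees and the symmetry of $f$, the gain for rater $j$ is at most $4V_j^2\int|\nabla f|^2/(J\ell^2)$. Therefore

$$(1-\gamma)\int f^2\sum_j\frac{V_j^2}{V_j+\ell^2|P\theta|^2/J}\le\frac{4\sum_jV_j^2}{J\ell^2}\int|\nabla f|^2.$$

Multiplying by $\ell^2$ and letting $\ell\to\infty$ gives

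$$(1-\gamma)J^2\le\frac{4\int|\nabla f|^2}{\int f^2|P\theta|^{-2}}.$$

On the range of $P$, take the usual near-extremizers of Hardy's inequality, $|z|^{-(n-2)/2}\chi(\epsilon\ln|z|)$, where $\chi$ is a smooth bump. Their ratio is $(n-2)^2+4\epsilon^2\int\chi'^2/\int\chi^2$. If $r=1$, multiply by a bump in the remaining direction, whose contribution vanishes as it widens. Letting $\epsilon\to0$ gives $(1-\gamma)J^2\le(J-r-2)^2$, that is, $\gamma\ge\gamma_J$.

**Part (b).** Take $\alpha_{\rm pop}=0$ and $b=1/(1+\tau^2)\le b_0:=M/(1+M)$. Then $Y\sim\mathcal N(0,I/b)$, the posterior mean is $(1-b)Y$, and $R_{\rm oracle}=1-b$. Put $\hat b=1-\langle\hat\alpha,Y\rangle/|Y|^2$. Projecting onto $Y$ gives

$$J(R-R_{\rm oracle})=\mathbb E|\hat\alpha-(1-b)Y|^2\ge\mathbb E\bigl[|Y|^2(\hat b-b)^2\bigr]=\frac Jb\,\mathbb E^*(\hat b-b)^2.$$

Here $\mathbb E^*$ refers to the density proportional to $b^{J/2+1}|y|^2e^{-b|y|^2/2}$, whose Fisher information for $b$ is $(J+2)/(2b^2)$. Apply van Trees with a fixed prior on $[b_0-\epsilon,b_0]$. Letting $J\to\infty$ and then $\epsilon\to0$ gives the lower bound $2b_0^2/(b_0(1-b_0))=2M$. ∎

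## Appendix C: Proof of Theorem 3 (non-Gaussian errors)

Fix $j$, normalize to $\alpha_{\rm pop}=0$ and $V_j=1$, and keep $w_k,W,\lambda,\Delta,b$ from above, with $r=0$. Below, $C$ denotes absolute constants. Note that $\kappa\ge1$, and put $\delta=\kappa J/W^2\ge\kappa/W$.

Let $\delta_0$ be a sufficiently small absolute constant. If $\delta>\delta_0$, return $Y_j$. Otherwise return $Y_j-h(Y_j)$, where

$$h(x)=\frac{x}{\bar T+x^2/W},\qquad\bar T=\max(T,\tfrac12),\qquad T=1+\frac1W\sum_{k\ne j}w_k(Y_k^2-V_k).$$

We show that $b-\Delta\le C\delta b$. This is immediate if $\delta>\delta_0$, so assume $\delta\le\delta_0$.

**Step 1: The rater's own error.** Condition on the slopes and on $T$. Write $\eta=\alpha_j$, $e=e_j$, $p=(\bar T+\eta^2/W)^{-1}\le2$ and $N=p+p^2\eta^2$. Then $p^{3/2}|\eta|\le N$, $h(\eta)=p\eta$ and $h^2\le W/2$. By Cauchy–Schwarz,

$$|h(Y_j)-h(\eta)|=\frac{|e|\,|\bar T-\eta Y_j/W|}{(\bar T+Y_j^2/W)(\bar T+\eta^2/W)}\le\sqrt{2p}\,|e|.$$

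Let $\zeta=h(Y_j)-pY_j=-p\,h(Y_j)(2\eta e+e^2)/W$. The conditional gain is

$$\mathbb E[2eh(Y_j)-h(Y_j)^2]=2p-p^2(1+\eta^2)+2(1-p)\mathbb E[\zeta e]-2p\eta\,\mathbb E\zeta-\mathbb E\zeta^2.$$

Using $\mathbb Ee=0$, $\mathbb Ee^2=1$ and $\mathbb Ee^4\le\kappa$, we have

$$\begin{aligned}
W|\mathbb E[\zeta e]|&\le p\,\mathbb E\bigl[(p|\eta|+\sqrt{2p}\,|e|)(2|\eta|e^2+|e|^3)\bigr]\le C\kappa N,\\
W|p\eta\,\mathbb E\zeta|&\le p^2|\eta|\bigl(p|\eta|+\sqrt{2p}\,(2|\eta|+\kappa)\bigr)\le C\kappa N,\\
W\,\mathbb E\zeta^2&\le p^2(4\eta^2+\kappa)\le C\kappa N.
\end{aligned}$$

The conditional gain is therefore at least $(2-C\delta)p-(1+C\delta)(1+\eta^2)p^2$.

**Step 2: The other raters' errors.** Now condition only on the slopes. Put $s=1+\lambda/W=\mathbb ET+\eta^2/W$, and note that $\mathbb ET\ge1$. Write $W(T-\mathbb ET)=2\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum_{k\ne j}w_k\alpha_ke_k,\qquad\Sigma_2=\sum_{k\ne j}w_k(e_k^2-V_k).$$

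Since $w_kV_k\le1$,

$$\mathbb E\Sigma_1^2\le W\,\mathbb ET,\qquad\mathbb E\Sigma_1^4\le4\kappa(Ws)^2,\qquad\mathbb E\Sigma_2^2\le\kappa J.$$

In particular, $\operatorname{Var}T\le10\delta\,\mathbb ET$. The pointwise bound $(\frac12-T)_+\le(T-\mathbb ET)^2/(2\mathbb ET)$ gives $\mathbb E[1/p]\le s+5\delta$. By Jensen's inequality, $\mathbb Ep\ge(1-5\delta)/s$.

Let $z=(T-\mathbb ET)/s$, so that $\mathbb Ez=0$ and $\mathbb Ez^2\le10\delta$. When $z\ge-1/2$,

$$s^2p^2\le(1+z)^{-2}\le1-2z+8z^2,$$

and the last quadratic is positive for all $z$. Markov's inequality applied to $\Sigma_1^4$ and $\Sigma_2^2$ gives $\mathbb P(z<-1/2)\le C\delta/s^2$. Since $p\le2$, we conclude that $\mathbb Ep^2\le(1+C\delta)/s^2$.

**Step 3: Averaging over slopes and raters.** Inequality (6) with $F(\lambda)=(1+\lambda/W)^{-2}$ gives $\mathbb E[(1+\alpha_j^2)/s^2]\le\mathbb E[1/s]$. For $\delta_0$ small enough, Steps 1–2 and Jensen's inequality yield

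$$\Delta\ge(1-C\delta)\,\mathbb E[1/s]\ge(1-C\delta)\,b.$$

In the original units, the excess risk of rater $j$ is thus at most $C\delta V_jb_j=C\kappa\,b_jH_j^2/(JV_j)$. Averaging over $j$ and applying (11) with $c_j=b_j$ proves the first inequality of the theorem. The second follows from (1) and $H_j\le M\tau^2$. ∎
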